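\documentclass[final,1p,times]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bc}{{\boldsymbol{\cdot}}}
\newcommand{\Lper}{\varLambda_{\mathrm{per}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{$\rC^\infty$-robust periodic stability implies uniform exponential stability of H\"older linear differential equations driven by Lipschitz semiflows with dense periodic measures}
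\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a linear ODE with H\"older coefficients, driven by a Lipschitz semiflow on a compact subset of a Euclidean space. Assume that every ergodic measure of the semiflow is a weak-$*$ limit of periodic measures. We prove two results.
\begin{enumerate}
\item[(1)] The equation is uniformly exponentially stable if and only if it stays stable along all periodic orbits under all $\rC^\infty$-small perturbations of its coefficients. The assumption on periodic measures is necessary for this criterion.
\item[(2)] For each $r\in\{0,1,\dotsc,\infty\}$, the Gel'fand-Berger-Wang formula holds for $\rC^r$-generic coefficients.
\end{enumerate}
X.~Dai proved the criterion in (1) assuming a closing property and robustness under all $\rC^0$-small perturbations. Both results follow from a perturbation theorem: the Lyapunov exponents of a periodic measure close to an invariant measure $\mu$ can be brought close to those of $\mu$ by a $\rC^\infty$-small change of the coefficients. No hyperbolicity or shadowing is used. We also treat Lipschitz perturbations on general compact metric spaces, and invertible cocycles in discrete time.
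\end{abstract}

\begin{keyword}
Random linear ODE\sep exponential stability\sep robust periodic stability\sep smooth perturbation\sep Lyapunov exponent\sep Gel'fand-Berger-Wang formula.

\medskip
\MSC[2020] Primary 37H15\sep 34D23; Secondary 93D09\sep 34D08.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

This paper asks how many perturbations of a linear system must be tested along periodic orbits before one may conclude that the system is uniformly exponentially stable. Dai~\cite[Theorem~1.8]{Dai} showed that, over a semiflow with a closing property, it is enough to test all perturbations that are small in the uniform norm. We show that for H\"older coefficients over a Lipschitz semiflow it is enough to test those that are small in the $\rC^\infty$ topology.

Throughout, $d\ge1$ is an integer and $I$ is the $d\times d$ identity matrix. We write $\|\cdot\|$ for Euclidean norms and the associated operator norms, $\rho(M)$ for the spectral radius of a matrix $M$, and $\wedge^kM$ for its $k$-th exterior power.

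\subsection{Random linear ordinary differential equations}\label{sec1.1}
Let $\varphi\colon\R_+\times W\to W$, $(t,w)\mapsto t\bc w$, be a continuous semiflow on a compact metric space $(W,\bd)$. A continuous function $X\colon W\to\R^{d\times d}$ defines the family of equations
\begin{equation}\label{eq1.1}
\dot x(t)=X(t\bc w)x(t),\qquad w\in W.
\end{equation}
Let $\sX(t,w)$ be the fundamental matrix with $\sX(0,w)=I$. For another coefficient $Y$, possibly complex, we write $\sY(t,w)$. Put
\begin{equation*}
\varLambda(X)=\lim_{t\to\infty}\frac1t\log\max_{w\in W}\|\sX(t,w)\|=\inf_{t>0}\frac1t\log\max_{w\in W}\|\sX(t,w)\|.
\end{equation*}
Then $X$ is \textit{uniformly exponentially stable} exactly when $\varLambda(X)<0$.

Let $\mathcal M(\varphi)$ be the space of invariant probability measures with the weak-$*$ topology. For $\mu\in\mathcal M(\varphi)$, the integrated Lyapunov exponents $\lambda_1(X,\mu)\ge\dotsb\ge\lambda_d(X,\mu)$ are determined by
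\begin{equation}\label{eq1.2}
L_k(X,\mu):=\sum_{i=1}^k\lambda_i(X,\mu)=\inf_{t>0}\frac1t\int\log\|\wedge^k\sX(t,w)\|\,d\mu(w).
\end{equation}
The infimum is also the limit as $t\to\infty$. We will use the semi-uniform subadditive ergodic theorem \cite{Sch,SS}, which says that
\begin{equation}\label{eq1.3}
\varLambda(X)=\sup\{\lambda_1(X,\mu)\colon\mu\in\mathcal M(\varphi)\textrm{ is ergodic}\}.
\end{equation}

A \textit{periodic measure} is the invariant probability $\nu$ on the orbit of a point $p$ with $T\bc p=p$ for some $T>0$. Fixed points are allowed. For such a measure, $L_k(X,\nu)=T^{-1}\log\rho(\wedge^k\sX(T,p))$. We set
\begin{equation*}
\Lper(X)=\sup\{\lambda_1(X,\nu)\colon\nu\textrm{ is periodic}\}.
\end{equation*}

\begin{defn}\label{def1.1}
The semiflow $\varphi$ has \textit{dense periodic measures} if every ergodic measure is a weak-$*$ limit of periodic measures. It is \textit{Lipschitz} if the maps $w\mapsto t\bc w$, $0\le t\le1$, have a common Lipschitz constant.
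\end{defn}

The restriction of the flow of a $\rC^1$ vector field to a compact invariant set is Lipschitz. The closing property of \cite[Definition~1.6]{Dai} implies dense periodic measures: one closes up long, almost closed arcs in the orbit of a recurrent generic point. A simple example with no hyperbolicity that has both properties of Definition~\ref{def1.1} is the twist flow $t\bc(y,z)=(y,z+t(1,y))$ on $[0,1]\times\R^2/\mathbb Z^2$.

\subsection{Robust periodic stability in the smooth topologies}\label{sec1.2}
We work in one of three settings. Each specifies a space $\cS$ of perturbations $W\to\R^{d\times d}$.
\begin{itemize}
\item[$(\mathrm S_0)$] $\varphi$ and $X$ are continuous, and $\cS$ is the space of continuous functions with the uniform norm.
\item[$(\mathrm S_1)$] $\varphi$ is Lipschitz, $X$ is H\"older with some positive exponent, and $\cS$ is the Banach space of Lipschitz functions.
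\item[$(\mathrm S_\infty)$] $W$ is a compact subset of some $\R^D$ with the Euclidean metric, $\varphi$ is Lipschitz, $X$ is H\"older, and $\cS=\rC^\infty(W,\R^{d\times d})$.
\end{itemize}
For $W\subset\R^D$ and $r\in\{1,2,\dotsc,\infty\}$, the space $\rC^r(W,\R^{d\times d})$ consists of the restrictions to $W$ of the $\rC^r$ functions on $\R^D$ that are bounded together with their derivatives. It carries the quotient topology, which is the usual $\rC^r$ topology when $W$ is a smooth compact submanifold.

\begin{defn}\label{def1.2}
We call $X$ \textit{$\cS$-robustly periodically stable} if there is a neighborhood $\cU$ of $0$ in $\cS$ such that $\lambda_1(X+B,\nu)<0$ for every $B\in\cU$ and every periodic measure $\nu$. The same terminology is used for other spaces of perturbations.
\end{defn}

In $(\mathrm S_0)$ this is \cite[Definition~1.7]{Dai}. A finer topology on the perturbations makes the condition weaker. Our main result is the following.

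\begin{theorem}\label{thm1.3}
Assume $(\mathrm S_0)$, $(\mathrm S_1)$ or $(\mathrm S_\infty)$.
\begin{enumerate}
\item[$\mathrm{(1)}$] If $\varphi$ has dense periodic measures, then $X$ is uniformly exponentially stable if and only if it is $\cS$-robustly periodically stable.
\item[$\mathrm{(2)}$] If $\varphi$ does not have dense periodic measures, then some coefficient in $\cS$ is $\cS$-robustly periodically stable but not uniformly exponentially stable.
\end{enumerate}
\end{theorem}

The case $(\mathrm S_0)$ contains \cite[Theorem~1.8]{Dai}, and we include it because it needs no extra work. The new content lies in $(\mathrm S_1)$ and $(\mathrm S_\infty)$. Note that the perturbations may be much smoother than $X$.

Let us call $r$ \textit{admissible} in each of the following cases: $r=0$; or $0<r<1$ and $\varphi$ is Lipschitz; or $r\in\{1,2,\dotsc,\infty\}$, $W\subset\R^D$ and $\varphi$ is Lipschitz. For $0<r<1$, $\rC^r$ denotes the H\"older space. In each case the corresponding space $\cS$ embeds continuously in $\rC^r$. Since uniform exponential stability is a $\rC^0$-open condition, Theorem~\ref{thm1.3} has the following consequence.

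\begin{cor}\label{cor1.4}
Let $r$ be admissible and let $\varphi$ have dense periodic measures. Then $X\in\rC^r(W,\R^{d\times d})$ is uniformly exponentially stable if and only if it is $\rC^r$-robustly periodically stable.
\end{cor}

The proof in \cite{Dai} does not apply when $r>0$. It prescribes a perturbation along a long periodic orbit by Liao's lemma and then extends it by Tietze's theorem. A long orbit may return extremely close to itself, so this procedure gives no bound on any H\"older norm.

\subsection{Periodic approximation of Lyapunov exponents}\label{sec1.3}
We deduce Theorem~\ref{thm1.3} from the following perturbation theorem. Here $\mu$ need not be ergodic, and $\varphi$ need not have dense periodic measures.

\begin{theorem}\label{thm1.5}
Assume $(\mathrm S_0)$, $(\mathrm S_1)$ or $(\mathrm S_\infty)$. Let $\mu\in\mathcal M(\varphi)$, let $\cU$ be a neighborhood of $0$ in $\cS$, and let $\varepsilon>0$. Then for every periodic measure $\nu$ sufficiently close to $\mu$ there is $B\in\cU$ such that
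\begin{equation*}
|\lambda_k(X+B,\nu)-\lambda_k(X,\mu)|<\varepsilon\qquad(1\le k\le d).
\end{equation*}
\end{theorem}

The equality $\varLambda(X)=\Lper(X)$ is the Gel'fand-Berger-Wang formula. Its validity for \eqref{eq1.1} was left open in \cite[Section~1.2.3]{Dai}. Under the hypothesis of dense periodic measures it can fail even for smooth data (Example~\ref{ex4.1}). Theorem~\ref{thm1.5} gives two substitutes.

\begin{cor}\label{cor1.6}
Let $\varphi$ have dense periodic measures.
\begin{enumerate}
\item[$\mathrm{(1)}$] In each of the three settings,
\begin{equation}\label{eq1.4}
\varLambda(X)=\inf_{\cU}\sup_{B\in\cU}\Lper(X+B),
\end{equation}
where $\cU$ runs over the neighborhoods of $0$ in $\cS$.
\item[$\mathrm{(2)}$] If $r$ is admissible, then every $X$ in a dense $G_\delta$ subset of $\rC^r(W,\R^{d\times d})$ has the following property. Each ergodic measure $\mu$ is the limit of periodic measures $\nu_n$ such that $\lambda_k(X,\nu_n)\to\lambda_k(X,\mu)$ for all $k$. In particular $\varLambda(X)=\Lper(X)$ for these $X$.
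\end{enumerate}
\end{cor}

\subsubsection{Relation to earlier work}
If the Gel'fand-Berger-Wang formula holds for $X$, then the perturbations $X+sI$ already prove the stability criterion. The formula is due to Berger and Wang~\cite{BW} for unconstrained switching and to Dai~\cite{Dai} for Markovian switching; see also Kozyakin~\cite{Koz}. For H\"older cocycles over systems with an exponential closing property, it follows from the periodic approximation theorems of Kalinin~\cite{Kal} and Dai~\cite{Dai-FM}. Periodic approximation has since been extended to singular matrices by Backes~\cite{Bac} and to nonuniformly hyperbolic bases by Kalinin and Sadovskaya~\cite{KS}. Backes, Lemos and Rocha~\cite{BLR} proved it for cocycles with continuous holonomies, over bases with local product structure and a closing property. All these results use some hyperbolic structure of the base. In the other direction, Bochi~\cite{Boc} found a continuous cocycle over the doubling map for which the formula fails.

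For general bases, the closest result is that of Bochi and Bonatti~\cite[Theorems~3 and~5.1]{BB}, which refines work of Abdenur, Bonatti and Crovisier~\cite{ABC}. In discrete time, they realize the Lyapunov spectrum of a limit measure on the approximating periodic orbits by a $\rC^0$-small perturbation of the cocycle. Thus the case $(\mathrm S_0)$ of Theorem~\ref{thm1.5} is essentially theirs. Our contribution is to replace $\rC^0$ by $\rC^\infty$, with no assumption on how the periodic orbits recur.

\subsubsection{Outline of the proof of Theorem~\ref{thm1.5}}
Fix a large time scale $N$. The proof has three steps.

First, we cut a periodic orbit of period $T$ into pieces whose number is a small fraction of $T/N$. On average the pieces have the growth rates of $\mu$. This uses a form of the avalanche principle of Goldstein and Schlag~\cite{GS}; see \cite{DK} for higher dimensions.

Second, we remove the cancellations between pieces by inserting a factor $I+\sigma_jE$ at the $j$-th cut. The small matrix $E$ is the \textit{same} at all cuts. It is found from the leading term of a polynomial, in the spirit of Herman's method~\cite{Her}. The resulting perturbation $B_*$ is in general discontinuous. However, it is defined through a first hitting time, and so its mean oscillation at scale $\varrho$ is bounded by a power of $\varrho$, as in Keller's spaces~\cite{Kel}.

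Third, we expand $B_*$ in a series of smooth terms whose $L^1$ norms decay exponentially and whose smooth norms grow at most exponentially. We multiply the $i$-th term by $\zeta^i$, a device taken from complex interpolation~\cite{Cal}. Subharmonicity then carries the lower bound for the exponents from $\zeta=1$ to a small real $\zeta$, where the perturbation is small in the smooth norm. Complex analysis was used earlier, in a different way, by Avila~\cite{Avi} to pass from continuous to smooth perturbations of $\mathrm{SL}(2,\R)$ cocycles.

\subsection{Discrete-time cocycles}\label{sec1.4}
All the definitions above have obvious analogues for a system $x_{n+1}=A(f^nw)x_n$ driven by a continuous map $f\colon W\to W$. For $r>0$, admissibility now requires $f$ to be Lipschitz.

\begin{theorem}\label{thm1.7}
Let $r$ be admissible, let $f$ have dense periodic measures, and let $A\in\rC^r(W,\R^{d\times d})$ take invertible values. Then $A$ is uniformly exponentially stable if and only if it is $\rC^r$-robustly periodically stable.
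\end{theorem}

This applies, for instance, to a $\rC^1$-generic diffeomorphism $f$ of a closed manifold, which has dense periodic measures by \cite[Theorem~4.2]{ABC}.

\subsection{An open question}\label{sec1.5}
Our argument needs both the H\"older continuity of $X$ and non-analytic perturbations. It does not answer the following.

\begin{question}
In the setting $(\mathrm S_\infty)$, does Theorem~\ref{thm1.3}(1) remain true when $X$ is only continuous? Does it remain true when only real-analytic, or only constant, perturbations are allowed?
\end{question}

\section{Estimates for products of matrices}\label{sec2}
This section contains one upper bound and two lower bounds for the growth of products. From now on,
\begin{equation*}
a=1+\max_{w\in W}\|X(w)\|,\qquad\textrm{so that}\quad\|\sX(t,w)^{\pm1}\|\le e^{at}.
\end{equation*}

\subsection{Upper semicontinuity in the mean}

\begin{lemma}\label{lem2.1}
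Let $\mu\in\mathcal M(\varphi)$ and $\delta>0$. There are $\eta>0$ and a neighborhood $\mathcal V$ of $\mu$ such that
\begin{equation*}
L_k(X+B,\nu)\le L_k(X,\mu)+2\delta\qquad(1\le k\le d)
\end{equation*}
for all $\nu\in\mathcal V$ and all continuous $B\colon W\to\mathbb C^{d\times d}$ with $\|B\|_{L^1(\nu)}\le\eta$.
\end{lemma}

\begin{proof}
For large $s$, the set $\mathcal V$ of all $\nu$ such that
\begin{equation*}
\frac1s\int\log\|\wedge^k\sX(s,w)\|\,d\nu<L_k(X,\mu)+\delta\qquad(1\le k\le d)
\end{equation*}
is an open neighborhood of $\mu$. Fix such an $s$ and let $Y=X+B$. Then $\sY(t,w)=\sX(t,w)Z(t)$, where $Z(0)=I$ and $\dot Z=\sX(t,w)^{-1}B(t\bc w)\sX(t,w)Z$. Hence
\begin{equation*}
\log\|\wedge^k\sY(s,w)\|\le\log\|\wedge^k\sX(s,w)\|+d\,e^{2as}\int_0^s\|B(t\bc w)\|\,dt.
\end{equation*}
Integrate against $\nu$, divide by $s$, and use \eqref{eq1.2}. The statement follows with $\eta=\delta e^{-2as}/d$.
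\end{proof}

\subsection{An avalanche estimate}
We need only the following crude form of the avalanche principle \cite{GS,DK}. The singular values of a matrix $M$ are denoted by $s_1(M)\ge s_2(M)\ge\dotsb$.

\begin{lemma}\label{lem2.2}
Let $0<\theta\le1$. Let $M_1,\dotsc,M_n$ be invertible real matrices such that $s_2(M_i)\le\frac{\theta^2}{16}\|M_i\|$ for all $i$, and $\|M_{i+1}M_i\|\ge\theta\|M_{i+1}\|\|M_i\|$ for $i<n$. Then
\begin{equation*}
\|M_n\dotsm M_1\|\ge(\theta/2)^{n-1}\prod_{i=1}^n\|M_i\|.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\|M_i\|=1$. By the singular value decomposition, $M_i=u_iv_i^{\mathsf T}+R_i$, where $u_i,v_i$ are unit vectors, $R_iv_i=0$, the range of $R_i$ is orthogonal to $u_i$, and $\|R_i\|\le\theta^2/16$. Expanding $M_{i+1}M_i$ gives $|\langle v_{i+1},u_i\rangle|\ge\theta-\theta^2/8\ge3\theta/4$.

Suppose that $x=u_i+y$ with $y\perp u_i$ and $\|y\|\le\theta/4$. Then $c=\langle v_{i+1},x\rangle$ satisfies $|c|\ge\theta/2$. Moreover $M_{i+1}x=c(u_{i+1}+y')$, where $y'=R_{i+1}x/c$ is orthogonal to $u_{i+1}$ and $\|y'\|\le\theta/4$. Now start from $M_1v_1=u_1$ and iterate.
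\end{proof}

\subsection{Inserting one matrix at many places}
For a polynomial $F$, let $|F|_1$ be the sum of the moduli of its coefficients. The next lemma is a standard variant of Mahler's inequality~\cite{Mah}.

\begin{lemma}\label{lem2.3}
Let $F\ne0$ be a polynomial of degree at most $n$ in $q$ variables, and let $0<h\le1$. The mean value of $\log|F|$ over $[-h,h]^q$ is at least $\log|F|_1-n(c_q+\log(1/h))$, where $c_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Since $|F(h\,\cdot)|_1\ge h^n|F|_1$, we may take $h=1$. The function
\begin{equation*}
z\mapsto\frac12\int_{-1}^1\log|x-z|\,dx-\log(1+|z|)
\end{equation*}
is continuous on $\mathbb C$ and tends to $0$ at infinity. So it is bounded below by some $-c<0$. If $q=1$, factorization shows that the mean of $\log|F|$ is at least $\log|F|_1-cn$, and hence at least $\log|\gamma|-cn$ for each coefficient $\gamma$ of $F$. For general $q$, apply this to one variable at a time. The mean is then at least $\log|\gamma|-qcn$ for each coefficient $\gamma$. There are at most $(n+1)^q\le e^{qn}$ coefficients, so $c_q=q(c+1)$ works.
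\end{proof}

\begin{lemma}\label{lem2.4}
Let $G_1,\dotsc,G_m\in\mathrm{GL}(d,\R)$ and $\sigma_1,\dotsc,\sigma_m,h\in(0,1]$. There is a matrix $E$ with entries in $[-h,h]$ such that
\begin{equation*}
M(E)=(I+\sigma_mE)G_m\dotsm(I+\sigma_1E)G_1
\end{equation*}
satisfies
\begin{equation*}
\sum_{k=1}^d\log|\tr\wedge^kM(E)|\ge\sum_{k=1}^d\sum_{j=1}^m\log\|\wedge^kG_j\|-C_d\Big(m+m\log\frac1h+\sum_{j=1}^m\log\frac1{\sigma_j}\Big).
\end{equation*}
The constant $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
The function $F_k(E)=\tr\wedge^kM(E)$ is a polynomial of degree at most $km$ in the entries of $E$. Its homogeneous part of degree $km$ is
\begin{equation*}
H_k(E)=(\sigma_1\dotsm\sigma_m)^k\tr\wedge^k(EG_m\dotsm EG_1).
\end{equation*}
For $U,V\in\R^{d\times k}$, cyclic invariance of the trace gives
\begin{equation*}
H_k(UV^{\mathsf T})=\prod_{j=1}^m\sigma_j^k\det(V^{\mathsf T}G_jU).
\end{equation*}
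The polynomial $Q_j(U,V)=\det(V^{\mathsf T}G_jU)$ has degree $2k$. By the Cauchy-Binet formula, the $k\times k$ minors of $G_j$ occur as coefficients of distinct monomials of $Q_j$. Hence $|Q_j|_1\ge\|\wedge^kG_j\|$.

Average $\sum_j\log|Q_j|$ over $[-1,1]^{2dk}$. By Lemma~\ref{lem2.3}, there are $U,V$ with entries in $[-1,1]$ such that
\begin{equation*}
\log|H_k(UV^{\mathsf T})|\ge\sum_{j=1}^m\big(\log\|\wedge^kG_j\|+k\log\sigma_j\big)-2k\,c_{2dk}\,m.
\end{equation*}
The entries of $UV^{\mathsf T}$ have modulus at most $d$, so the left side is at most $\log|F_k|_1+km\log d$. This bounds $|F_k|_1$ from below for each $k$. Finally, average $\sum_k\log|F_k|$ over $[-h,h]^{d^2}$, apply Lemma~\ref{lem2.3} to each term, and choose $E$ at which the sum is at least its mean.
\end{proof}

\section{Approximation of Lyapunov exponents by smooth perturbations}\label{sec3}
In this section we prove Theorem~\ref{thm1.5}. The topology of $\cS$ is given by one norm in $(\mathrm S_0)$ and $(\mathrm S_1)$, and by the increasing sequence of quotient $\rC^q$ norms in $(\mathrm S_\infty)$. Fix one of these norms, $|\cdot|_{\cS}$, such that $\cU$ contains a ball about $0$ for it.

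Fix also $\mu\in\mathcal M(\varphi)$ and $\delta\in(0,1/4)$. The value of $\delta$ will be chosen at the end. We use three conventions.
\begin{itemize}
\item $C,C_1$ are constants depending only on $d$ and $a$. The value of $C$ may change from line to line.
\item $\varGamma,\varGamma_1,\varGamma_2,\varGamma_3$ are positive constants depending only on $\varphi$, $X$ and the norm $|\cdot|_{\cS}$. In particular they do not depend on $\delta$.
\item $N\ge3$ is a large integer. How large it must be may depend on $\mu$, $\delta$ and the other fixed data, but never on the periodic orbit.
\end{itemize}

\subsection{Orbit arcs without cancellation}\label{sec3.1}
Give $\R^d$ the maximum norm $|\cdot|$. For integers $n\ge1$ define
\begin{equation*}
v_n(w)=(v_n^1(w),\dotsc,v_n^d(w)),\qquad v_n^k(w)=\frac1n\log\|\wedge^k\sX(n,w)\|.
\end{equation*}
Since $\sX(n,t\bc w)=\sX(t,n\bc w)\sX(n,w)\sX(t,w)^{-1}$, we have
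\begin{equation}\label{eq3.1}
|v_n(w)|\le da,\qquad|v_n(t\bc w)-v_n(w)|\le2da\,t/n.
\end{equation}
By Kingman's theorem, $v_n$ converges $\mu$-almost everywhere to a function $v_\infty$. By \eqref{eq3.1}, $v_\infty$ is constant along orbits.

Partition $[-da,da]^d$ into finitely many Borel sets of diameter at most $\delta$, and approximate them from inside by compact sets. This gives a finite disjoint union $K=\bigcup_iK_i$ of nonempty compact sets of diameter at most $\delta$ such that $\mu\{v_\infty\in K\}>1-\delta$. Choose $\kappa\in(0,\delta)$ so that distinct sets $K_i$ are more than $4\kappa$ apart. Put
\begin{equation*}
g_N(w)=\dist(v_N(w),K)+|v_{2N}(w)-v_N(w)|,\qquad U_N=\Big\{w\colon\max_{0\le t\le2N}g_N(t\bc w)\ge\kappa\Big\}.
\end{equation*}
The function $g_N$ is continuous and the set $U_N$ is closed.

\begin{lemma}\label{lem3.1}
For all large $N$, $\mu(U_N)<2\delta$.
\end{lemma}

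\begin{proof}
By \eqref{eq3.1}, $|g_N(t\bc w)-g_N(w)|\le5da\,t/N$. Fix an integer $Q\ge10da/\kappa$. If $w\in U_N$, then $g_N((iN/Q)\bc w)\ge\kappa/2$ for some integer $i$ with $0\le i\le2Q$. The invariance of $\mu$ and $v_\infty$ gives
\begin{equation*}
\mu(U_N)\le\delta+(2Q+1)\,\mu\{v_\infty\in K,\ g_N\ge\kappa/2\}.
\end{equation*}
The last term tends to $0$, because $g_N\to0$ on $\{v_\infty\in K\}$.
\end{proof}

\begin{lemma}\label{lem3.2}
Suppose $e^{\delta N}\ge16$. If $g_N(t\bc w)\le2\kappa$ for all $t\in[0,\ell]$, then
\begin{equation*}
\log\|\wedge^k\sX(\ell,w)\|\ge\int_0^\ell v_N^k(t\bc w)\,dt-C\delta\ell-CN\qquad(1\le k\le d).
\end{equation*}
\end{lemma}

\begin{proof}
The claim is trivial if $\ell<N$, so let $n=\lfloor\ell/N\rfloor\ge1$. By connectedness, the path $v_N(t\bc w)$, $0\le t\le\ell$, stays within $2\kappa$ of a single set $K_i$. Choose $y=(y_1,\dotsc,y_d)\in K_i$. Then
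\begin{equation}\label{eq3.2}
|v_N(t\bc w)-y|\le3\delta,\qquad|v_{2N}(t\bc w)-y|\le3\delta\qquad(0\le t\le\ell).
\end{equation}
Put $y_0=z_0=0$ and
\begin{equation*}
z_k=v_{nN}^k(w)-y_k\quad(1\le k\le d),\qquad\gamma_k=2y_k-y_{k-1}-y_{k+1}\quad(1\le k<d).
\end{equation*}
Determinants are multiplicative, so $z_d\ge-3\delta$.

Suppose that $1\le k<d$ and $\gamma_k\ge37\delta$. Let $M_j=\wedge^k\sX(N,((j-1)N)\bc w)$ for $1\le j\le n$, and let $\theta=e^{-12\delta N}$. By \eqref{eq3.2}, $\|M_{j+1}M_j\|\ge\theta\|M_{j+1}\|\|M_j\|$. Every invertible matrix $G$ satisfies
\begin{equation*}
\frac{s_2(\wedge^kG)}{s_1(\wedge^kG)}=\frac{s_{k+1}(G)}{s_k(G)}=\frac{\|\wedge^{k+1}G\|\,\|\wedge^{k-1}G\|}{\|\wedge^kG\|^2}.
\end{equation*}
Hence $s_2(M_j)/\|M_j\|\le e^{-(\gamma_k-12\delta)N}\le\theta^2/16$. Lemma~\ref{lem2.2} now gives
\begin{equation*}
z_k\ge-3\delta-12\delta-N^{-1}\log2\ge-16\delta.
\end{equation*}

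Let $k_-<k_+$ be consecutive elements of $\{0,d\}\cup\{k\colon\gamma_k\ge37\delta\}$. The sequence $k\mapsto\log\|\wedge^kG\|$ is concave for every invertible $G$. Therefore $z_{k+1}-2z_k+z_{k-1}\le\gamma_k<37\delta$ for $k_-<k<k_+$. It follows that $z_k+\frac{37}2\delta(k-k_-)(k_+-k)$ is concave on $[k_-,k_+]$, and it is at least $-16\delta$ at both ends. Thus $z_k\ge-C\delta$ for every $k$.

Finally, passing from time $nN$ to time $\ell$ costs at most $CN$. By \eqref{eq3.2}, replacing $\ell y_k$ by the integral in the statement costs at most $3\delta\ell$.
\end{proof}

\subsection{Cutting a periodic orbit}\label{sec3.2}
Let $\eta$ and $\mathcal V$ be given by Lemma~\ref{lem2.1}, and let $N$ be large. Every periodic measure $\nu$ close enough to $\mu$ satisfies
\begin{equation}\label{eq3.3}
\nu\in\mathcal V,\qquad\nu(U_N)<2\delta,\qquad\int v_N^k\,d\nu\ge L_k(X,\mu)-\delta\quad(1\le k\le d).
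\end{equation}
This follows from Lemma~\ref{lem3.1}, the closedness of $U_N$, and \eqref{eq1.2}. Fix such a $\nu$, carried by the orbit of a point $p$ of period $T>0$. We extend $t\mapsto t\bc p$ periodically to $\R$.

For $b\in\R$ and $w\in W$, define the truncated hitting time
\begin{equation*}
\tau_b(w)=\min\big(\{t\in[0,2N]\colon g_N(t\bc w)\ge b\}\cup\{2N\}\big).
\end{equation*}
It is lower semicontinuous in $w$ and nondecreasing in $b$.

\begin{lemma}\label{lem3.3}
There is $b\in(\kappa,2\kappa)$ such that
\begin{equation}\label{eq3.4}
\int(\tau_{b+s}-\tau_{b-s})\,d\nu\le\frac{20N}{\kappa}\,s\qquad\textrm{for all }s>0.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varTheta(b)=\int\tau_b\,d\nu$ is nondecreasing, with values in $[0,2N]$. Suppose the claim fails. Then each $b\in(\kappa,2\kappa)$ is the center of an open interval $J$ such that $\varTheta$ increases by more than $10N|J|/\kappa$ between the endpoints of $J$. Finitely many of these intervals cover a compact interval of length $9\kappa/10$. By Vitali's covering lemma, some disjoint subfamily has total length at least $3\kappa/10$. Then $\varTheta$ increases by more than $3N$, a contradiction.
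\end{proof}

Fix this $b$. Suppose first that $g_N(t\bc p)<b$ for all $t$. Letting $\ell\to\infty$ in Lemma~\ref{lem3.2}, and using \eqref{eq3.3} and Lemma~\ref{lem2.1}, we obtain
\begin{equation}\label{eq3.5}
|L_k(X,\nu)-L_k(X,\mu)|\le C\delta\qquad(1\le k\le d).
\end{equation}
In this case no perturbation is needed. From now on we assume that $g_N(t\bc p)\ge b$ for some $t$.

Call the components of $\{t\in\R\colon g_N(t\bc p)<b\}$ the \textit{free intervals}. They are bounded. Let $m_0$ be the number, modulo $T$, of free intervals of length greater than $N$. The orbit lies in $U_N$ during the last $N$ time units of each of them. Hence
\begin{equation}\label{eq3.6}
m_0N\le T\nu(U_N)<2\delta T.
\end{equation}

Let $\chi(x)=x^2(3-2x)$ for $0\le x\le1$ and $\chi(x)=1$ for $x\ge1$. Since $\chi(x)\ge x^2$ on $[0,1]$, we have $\int_0^\infty\log(1/\chi(x))\,dx\le2$. By averaging over $c$, we can therefore choose $c\in(N,N+1)$ so that
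\begin{equation}\label{eq3.7}
\sum_{|J|>c}\log\frac1{\chi(|J|-c)}\le2m_0,
\end{equation}
where $J$ runs over the free intervals modulo $T$.

Let $m\le m_0$ be the number of terms in this sum. If $m$ were $0$, the whole orbit would lie in $U_N$, contrary to \eqref{eq3.3}. So $m\ge1$, and \eqref{eq3.6} gives
\begin{equation}\label{eq3.8}
1/T\le\delta.
\end{equation}
List the free intervals of length greater than $c$ in increasing order as $(u_j,u_j')$, $j\in\mathbb Z$, so that $u_{j+m}=u_j+T$. Define
\begin{equation*}
t_j=u_j'-c,\qquad\sigma_j=\chi(t_j-u_j),\qquad G_j=\sX(t_j-t_{j-1},t_{j-1}\bc p).
\end{equation*}
After moving $p$ along its orbit, we may assume that $t_0=0$ and $t_m=T$.

\begin{lemma}\label{lem3.4}
For $1\le k\le d$,
\begin{equation*}
\sum_{j=1}^m\log\|\wedge^kG_j\|\ge T\big(L_k(X,\mu)-C\delta\big).
\end{equation*}
\end{lemma}

\begin{proof}
Split $[t_{j-1},t_j]$ at $u_j$. Lemma~\ref{lem3.2} applies on $[u_j,t_j]$. On $[t_{j-1},u_j]$ we use the trivial bounds on $\sX^{-1}$ and $v_N$. This gives
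\begin{equation*}
\log\|\wedge^kG_j\|\ge\int_{t_{j-1}}^{t_j}v_N^k(t\bc p)\,dt-C\delta(t_j-u_j)-CN-2da(u_j-t_{j-1}).
\end{equation*}
If $t\in[t_{j-1},u_j]$, then $\tau_b(t\bc p)\le c<2N$, and so $t\bc p\in U_N$. Hence $\sum_{j=1}^m(u_j-t_{j-1})\le2\delta T$. Now sum over $j$ and use \eqref{eq3.3} and \eqref{eq3.6}.
\end{proof}

\subsection{A discontinuous perturbation}\label{sec3.3}
For a bounded Borel function $Y\colon W\to\mathbb C^{d\times d}$, let $\sY(t,p)$ be the absolutely continuous fundamental matrix along the orbit of $p$. Put
\begin{equation*}
\varPhi(Y)=\prod_{k=1}^d\tr\wedge^k\sY(T,p),\qquad L_*=\sum_{k=1}^dL_k(X,\mu).
\end{equation*}
By Gronwall's inequality, $\varPhi$ is continuous with respect to convergence in $L^1(\nu)$.

Let $E$ be given by Lemma~\ref{lem2.4} for the above $G_j$ and $\sigma_j$, with $h=e^{-3N}$. For large $N$ we have $\|E\|\le dh\le1/2$. Define
\begin{equation*}
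\varPsi(x,w)=\begin{cases}\chi'(x)\,\sX(x,w)^{-1}(I+\chi(x)E)^{-1}E\,\sX(x,w)&\textrm{if }0\le x\le1,\\0&\textrm{otherwise,}\end{cases}
\end{equation*}
and
\begin{equation*}
B_*(w)=\varPsi(\tau_b(w)-c,w)\qquad(w\in W).
\end{equation*}
This is a real Borel function. For large $N$, $\sup_W\|B_*\|\le3d\,e^{2a}h\le e^{-2N}$.

\begin{lemma}\label{lem3.5}
$T^{-1}\log|\varPhi(X+B_*)|\ge L_*-C\delta$.
\end{lemma}

\begin{proof}
Let $t_j^-=\max\{u_j,t_j-1\}$, so that $t_{j-1}<t_j^-<t_j$. Since $c+1<2N$, the inequalities $c<\tau_b(t\bc p)<c+1$ hold exactly on the intervals $(t_j^-,t_j)$. On the $j$-th of them, $\tau_b(t\bc p)-c=t_j-t$. Outside them $B_*(t\bc p)=0$, because $\chi'(0)=\chi'(1)=0$.

For $t\in[t_j^-,t_j]$, set
\begin{equation*}
Z(t)=(I+\chi(t_j-t)E)\,\sX(t_j-t,t\bc p).
\end{equation*}
Then $Z(t_j)=I$. Since $\frac{d}{dt}\sX(t_j-t,t\bc p)=-\sX(t_j-t,t\bc p)X(t\bc p)$, on $(t_j^-,t_j)$ we have
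\begin{equation*}
\dot Z(t)=-\chi'(t_j-t)E\,\sX(t_j-t,t\bc p)-Z(t)X(t\bc p)=-Z(t)\,(X+B_*)(t\bc p).
\end{equation*}
Thus $Z(t)$ is the transition matrix of $X+B_*$ from time $t$ to time $t_j$. As $\chi(t_j-t_j^-)=\sigma_j$, the transition matrix from $t_{j-1}$ to $t_j$ is $(I+\sigma_jE)G_j$.

The transition matrix from $0$ to $T$ is therefore the matrix $M(E)$ of Lemma~\ref{lem2.4}. By \eqref{eq3.6} and \eqref{eq3.7}, the error term in that lemma is at most $C_d(m+3Nm+2m_0)\le C\delta T$. Lemma~\ref{lem3.4} completes the proof.
\end{proof}

\subsection{Smoothing at an exponential cost}\label{sec3.4}
The next lemma is the only place where the regularity of $\varphi$ and $X$ is used. It is essential that the constant $\varGamma$ does not depend on $\delta$, $N$ or $\nu$.

\begin{lemma}\label{lem3.6}
There is a constant $\varGamma$ with the following property. If $N$ is large, then there are $B_i\in\cS$, $i\ge N$, such that $B_N=0$ and
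\begin{equation*}
\|B_*-B_i\|_{L^1(\nu)}\le e^{-2i},\qquad|B_i|_{\cS}\le e^{\varGamma i}.
\end{equation*}
\end{lemma}

\begin{proof}
The choice $B_N=0$ is allowed because $\|B_*\|\le e^{-2N}$. Let $i>N$. In $(\mathrm S_0)$, approximate the entries of $B_*$ in $L^1(\nu)$ by continuous functions bounded by $1$.

In the other two settings, let $\alpha\in(0,1]$ be a H\"older exponent of $X$. The Lipschitz constant of $w\mapsto t\bc w$ grows at most exponentially in $t$. By variation of constants,
\begin{equation*}
\|\sX(t,w)-\sX(t,w')\|\le e^{at}\int_0^t\|X(s\bc w)-X(s\bc w')\|\,ds\le e^{\varGamma_1(t+1)}\bd(w,w')^\alpha.
\end{equation*}
If two matrices $G,G'$ have inverses bounded by $e^{at}$, then $\log\|\wedge^kG\|$ and $\log\|\wedge^kG'\|$ differ by at most $d\,e^{at}\|G-G'\|$. Also, $\dist(\cdot,K)$ is $1$-Lipschitz whatever $K$ is. Hence
\begin{equation}\label{eq3.9}
|g_N(t\bc w)-g_N(t\bc w')|\le e^{\varGamma_2N}\bd(w,w')^\alpha\qquad(0\le t\le2N).
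\end{equation}
Since $\|E\|\le1/2$ and $\chi'(0)=\chi'(1)=0$, we also have
\begin{equation}\label{eq3.10}
\|\varPsi(x,w)-\varPsi(x',w')\|\le\varGamma_3\big(|x-x'|+\bd(w,w')^\alpha\big)\qquad(x,x'\in\R).
\end{equation}

Put $\varrho=e^{-(\varGamma_2+4)i/\alpha}$ and $s=e^{\varGamma_2N}\varrho^\alpha$. Suppose $\bd(w,w')\le\varrho$. By \eqref{eq3.9}, both $\tau_b(w)$ and $\tau_b(w')$ lie in $[\tau_{b-s}(w),\tau_{b+s}(w)]$. Then \eqref{eq3.10} gives
\begin{equation}\label{eq3.11}
\|B_*(w')-B_*(w)\|\le O(w):=\varGamma_3\big(\tau_{b+s}(w)-\tau_{b-s}(w)+\varrho^\alpha\big).
\end{equation}
By \eqref{eq3.4}, if $N$ is large in terms of $\kappa$ and $\varGamma_3$, then
\begin{equation}\label{eq3.12}
\int O\,d\nu\le\varGamma_3\Big(\frac{20N}\kappa e^{\varGamma_2N}+1\Big)\varrho^\alpha\le e^{(\varGamma_2+1)N}\varrho^\alpha\le e^{-3i}.
\end{equation}

Let $\beta$ be an entry of $B_*$, so that $|\beta|\le1$. Define
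\begin{equation*}
\tilde\beta(w)=\min\Big\{1,\ \inf_{w'\in W}\big(\beta(w')+2\bd(w,w')/\varrho\big)\Big\}.
\end{equation*}
Then $|\tilde\beta|\le1$, and $\tilde\beta$ is $(2/\varrho)$-Lipschitz. For $w\in W$, the points $w'$ with $\bd(w,w')>\varrho$ do not affect the infimum. So \eqref{eq3.11} gives $\beta-O\le\tilde\beta\le\beta$ on $W$. In $(\mathrm S_1)$, let $B_i$ be the matrix with entries $\tilde\beta$.

In $(\mathrm S_\infty)$, the same formula defines $\tilde\beta$ on all of $\R^D$, with the same uniform and Lipschitz bounds. Convolve it with a fixed smooth mollifier scaled to radius $\varrho e^{-3i}$. This changes $\tilde\beta$ by at most $2e^{-3i}$. The result has $\rC^q$ norm at most a constant, depending on $q$ and $D$, times $(\varrho e^{-3i})^{-q}$. Let $B_i$ have these functions as entries.

In both cases $|B_i|_{\cS}\le e^{\varGamma i}$ for a suitable $\varGamma$. By \eqref{eq3.12}, $\|B_*-B_i\|_{L^1(\nu)}\le3d\,e^{-3i}\le e^{-2i}$ when $N$ is large.
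\end{proof}

\subsection{Proof of Theorem~\ref{thm1.5}}\label{sec3.5}
Let $r_0=e^{-\varGamma}/2$. Let $\omega\in(0,1)$ be the harmonic measure of the segment $[-r_0,r_0]$, seen from the point $1$, in the domain $\{|\zeta|<2\}\setminus[-r_0,r_0]$. It depends only on $\varGamma$. By the two-constants theorem (see \cite[Section~4.3]{Ran}), every subharmonic function $u$ on $\mathbb C$ with $u\le0$ on $\{|\zeta|\le2\}$ satisfies
\begin{equation}\label{eq3.13}
u(1)\le\omega\max_{[-r_0,r_0]}u.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1.5}]
Take $N$ so large that all the preceding statements hold, that $9\sum_{i>N}(2/e^2)^i\le\eta$, and that $\cU$ contains every $B\in\cS$ with $|B|_{\cS}\le2^{1-N}$. Let $\nu$ be a periodic measure satisfying \eqref{eq3.3}. We claim that some $B\in\cU$ satisfies
\begin{equation}\label{eq3.14}
|L_k(X+B,\nu)-L_k(X,\mu)|\le C\delta/\omega\qquad(1\le k\le d).
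\end{equation}
Since $C$ and $\omega$ are independent of $\delta$, the theorem then follows by choosing $\delta$ with $2C\delta/\omega<\varepsilon$.

In the case leading to \eqref{eq3.5}, take $B=0$. Otherwise, use Lemmas~\ref{lem3.5} and \ref{lem3.6} and the continuity of $\varPhi$ to find $n>N$ such that
\begin{equation}\label{eq3.15}
T^{-1}\log|\varPhi(X+B_n)|\ge L_*-C\delta.
\end{equation}
The integer $n$ may depend on $\nu$; none of the estimates below depends on $n$. Consider the polynomial
\begin{equation*}
B(\zeta)=\sum_{i=N+1}^n\zeta^i(B_i-B_{i-1}),\qquad\zeta\in\mathbb C.
\end{equation*}
By Lemma~\ref{lem3.6} it has three properties.
\begin{enumerate}
\item[(i)] $B(1)=B_n$.
\item[(ii)] If $|\zeta|\le2$, then $\|B(\zeta)\|_{L^1(\nu)}\le\sum_{i>N}2^i(1+e^2)e^{-2i}\le\eta$.
\item[(iii)] If $\zeta\in[-r_0,r_0]$, then $B(\zeta)$ is real and $|B(\zeta)|_{\cS}\le2\sum_{i>N}2^{-i}=2^{1-N}$. So $B(\zeta)\in\cU$.
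\end{enumerate}

We have $|\tr\wedge^kM|\le2^d\rho(\wedge^kM)$ for every $d\times d$ matrix $M$. Together with \eqref{eq3.8}, this gives
\begin{equation}\label{eq3.16}
T^{-1}\log|\varPhi(X+B(\zeta))|\le\sum_{k=1}^dL_k(X+B(\zeta),\nu)+C\delta.
\end{equation}
By (ii) and Lemma~\ref{lem2.1}, the right side is at most $L_*+C_1\delta$ for $|\zeta|\le2$. The function $\zeta\mapsto\varPhi(X+B(\zeta))$ is entire. Hence
\begin{equation*}
u(\zeta)=T^{-1}\log|\varPhi(X+B(\zeta))|-L_*-C_1\delta
\end{equation*}
is subharmonic, and $u\le0$ on $\{|\zeta|\le2\}$. By (i) and \eqref{eq3.15}, $u(1)\ge-C\delta$.

Now \eqref{eq3.13} yields $\zeta_0\in[-r_0,r_0]$ with $u(\zeta_0)\ge-C\delta/\omega$. Put $B=B(\zeta_0)$, which lies in $\cU$ by (iii). By \eqref{eq3.16},
\begin{equation*}
\sum_{k=1}^d\big(L_k(X+B,\nu)-L_k(X,\mu)\big)\ge-C\delta/\omega.
\end{equation*}
Each term of this sum is at most $2\delta$, by (ii) and Lemma~\ref{lem2.1}. This proves \eqref{eq3.14}, and with it Theorem~\ref{thm1.5}.
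\end{proof}

\section{From robust periodic stability to uniform stability}\label{sec4}
We now derive the remaining results of the introduction and give the announced example.

\subsection{Proof of Corollary~\ref{cor1.6} and Theorem~\ref{thm1.3}}\label{sec4.1}

\begin{proof}[Proof of Corollary~\ref{cor1.6}]
(1) The function $\varLambda$ is an infimum of $\rC^0$-continuous functions, so it is upper semicontinuous. Since $\Lper\le\varLambda$, the right side of \eqref{eq1.4} is at most $\varLambda(X)$. Conversely, let $\mu$ be ergodic. It is a limit of periodic measures, so Theorem~\ref{thm1.5} gives $\sup_{B\in\cU}\Lper(X+B)\ge\lambda_1(X,\mu)$ for every $\cU$. Now use \eqref{eq1.3}.

(2) We use the usual Baire argument, as in \cite{ABC,BB}. Write $\lambda=(\lambda_1,\dotsc,\lambda_d)$, and let $\{V_i\}$ be a countable base of open sets for $\mathcal M(\varphi)\times\R^d$. Let $\mathcal O_i$ be the set of $X\in\rC^r(W,\R^{d\times d})$ such that $(\nu,\lambda(X,\nu))\in V_i$ for some periodic $\nu$. The exponents of a fixed periodic orbit depend continuously on $X$, so $\mathcal O_i$ is open. The space $\rC^r(W,\R^{d\times d})$ is a Banach or Fr\'echet space. Hence the complement $\mathcal R$ of $\bigcup_i\partial\mathcal O_i$ is a dense $G_\delta$ set.

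Let $X\in\mathcal R$, let $\mu$ be ergodic, and suppose $(\mu,\lambda(X,\mu))\in V_i$. By Theorem~\ref{thm1.5}, $X$ lies in the closure of $\mathcal O_i$. Since $X\notin\partial\mathcal O_i$, it lies in $\mathcal O_i$. This holds for every such $V_i$, which gives the sequence $\nu_n$. The equality $\varLambda(X)=\Lper(X)$ then follows from \eqref{eq1.3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.3}]
(1) If $\varLambda(X)<0$, then $X$ is $\cS$-robustly periodically stable by \eqref{eq1.4}. Conversely, suppose that $\Lper(X+B)\le0$ for all $B$ in an open neighborhood $\cU$ of $0$. Choose $s>0$ with $sI\in\cU$. Then $\cU-sI$ is also a neighborhood of $0$. Applying \eqref{eq1.4} to $X+sI$, we obtain
\begin{equation*}
\varLambda(X)+s=\varLambda(X+sI)\le0.
\end{equation*}
Hence $\varLambda(X)<0$.

(2) If $\varphi$ has no periodic measure, take $X=I$. Otherwise, let $\mu$ be an ergodic measure outside the closure of the periodic measures, and let $\mathcal K$ be the closed convex hull of the periodic measures. If $\mu$ belonged to $\mathcal K$, it would be an extreme point of $\mathcal K$. By Milman's converse to the Krein-Milman theorem, it would then lie in the closure of the periodic measures. So $\mu\notin\mathcal K$.

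By the Hahn-Banach theorem, there is a continuous $\psi\colon W\to\R$ with $\int\psi\,d\mu\ge2$ and $\int\psi\,d\nu\le-2$ for all periodic $\nu$. Choose a scalar function $\tilde\psi$ with $\tilde\psi I\in\cS$ and $\sup|\tilde\psi-\psi|\le1$, and put $X=\tilde\psi I$. Then $\varLambda(X)\ge1$. On the other hand, $\lambda_1(X+B,\nu)\le-1+\sup\|B\|$ for all periodic $\nu$ and all continuous $B$.
\end{proof}

\subsection{Scalar perturbations are not enough}\label{sec4.2}
The following example shows that the hypotheses of Theorem~\ref{thm1.3}(1) do not imply the Gel'fand-Berger-Wang formula. So the perturbation in Theorem~\ref{thm1.5} cannot be omitted, and Corollary~\ref{cor1.6}(2) does not extend to all $X$. The matrices used are the standard ones from \cite[Section~1.1]{Boc}.

\begin{example}\label{ex4.1}
Let $\xi_n\in\{0,1\}^n$ be the prefix of length $n\ge1$ of the Fibonacci word. Let $\varSigma\subset\{0,1,2\}^{\mathbb Z}$ be the closure of the union of the orbits of the periodic sequences $(\xi_n2)^\infty$.

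A point of $\varSigma$ in which the symbol $2$ occurs at least twice lies on one of these periodic orbits, since the distance between consecutive occurrences determines $n$. A point in which it occurs exactly once is not recurrent. A point in which it does not occur belongs to the Fibonacci subshift, which is uniquely ergodic and has no periodic point. The frequency of $2$ in $(\xi_n2)^\infty$ tends to $0$, so the periodic measures converge to the Fibonacci measure. Thus $\varSigma$ has dense periodic measures.

Realize the full shift on three symbols as a horseshoe of a smooth diffeomorphism of the sphere, and embed the mapping torus smoothly in some $\R^D$. Let $W$ be the suspension of $\varSigma$ with roof $1$. Choose a smooth $\psi\ge0$ with compact support in $(0,1)$ and integral $1$. For $\xi\in\varSigma$ and $0\le s<1$, put
\begin{equation*}
X(\xi,s)=\psi(s)E_{\xi(0)}-\tfrac12I,\qquad E_0=E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E_2=\frac\pi2\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
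\end{equation*}
The suspension flow is Lipschitz and has dense periodic measures, and $X\in\rC^\infty(W,\R^{2\times2})$.

Since $(e^{E_2}e^{nE_0})^2=-I$, both exponents of every periodic orbit equal $-1/2$. The suspended Fibonacci measure has top exponent $1/2$. Hence $\Lper(X)=-1/2$, while $\varLambda(X)\ge1/2$. In particular $X+\gamma I$ is stable along all periodic orbits for every continuous scalar function $\gamma$ with $\sup|\gamma|<1/2$, although $X$ has exponentially growing solutions.
\end{example}

\subsection{Proof of Theorem~\ref{thm1.7}}\label{sec4.3}

\begin{proof}[Proof of Theorem~\ref{thm1.7}]
Write $n\bc w=f^nw$ and $\sX(n,w)=A(f^{n-1}w)\dotsm A(w)$. Let $a\ge1$ be such that $\|A^{\pm1}\|\le e^a$. We first check that Theorem~\ref{thm1.5} holds for $A$. In Sections~\ref{sec2} and \ref{sec3}, let all times be integers and replace time integrals by sums. The other changes are the following.

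In Lemma~\ref{lem2.1}, use
\begin{equation*}
Z(n+1)=\big(I+\sX(n+1,w)^{-1}B(n\bc w)\sX(n,w)\big)Z(n),
\end{equation*}
which gives the same bound. In Lemma~\ref{lem3.1}, use the times $\lfloor iN/Q\rfloor$, with $N\ge Q$. In Lemma~\ref{lem3.2}, the sequence $v_N(t\bc w)$ has steps of size at most $2da/N$. For large $N$ it therefore cannot jump between the disjoint closed $2\kappa$-neighborhoods of the sets $K_i$.

In Section~\ref{sec3.2}, take $c=N$ and $\sigma_j=1$, so that \eqref{eq3.7} is not needed. Let $u_j<u_j'$ run over those pairs of consecutive elements of $\{t\in\mathbb Z\colon g_N(t\bc p)\ge b\}$ for which $u_j'-u_j\ge N+2$. Put $t_j=u_j'-N$. As before, their number $m$ modulo $T$ satisfies $1\le m<2\delta T/N$, and $t\bc p\in U_N$ for $t_{j-1}\le t\le u_j$. Applying Lemma~\ref{lem3.2} on $[u_j+1,t_j]$ gives Lemma~\ref{lem3.4}.

In Section~\ref{sec3.3}, put $\varPsi(1,w)=EA(w)$, and $\varPsi(x,w)=0$ for integers $x\ne1$. Along the orbit, $B_*$ then vanishes except at the times $t_j-1$, where $A+B_*=(I+E)A$. So the product over one period is again $M(E)$, and Lemma~\ref{lem3.5} follows.

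In Lemma~\ref{lem3.6}, a telescoping sum replaces variation of constants, and \eqref{eq3.10} holds for integers $x,x'$. Section~\ref{sec3.5} is unchanged. This proves Theorem~\ref{thm1.5} for $A$.

Formula \eqref{eq1.3} also holds for maps \cite{Sch,SS}, and so we obtain \eqref{eq1.4}. Suppose that $A$ is $\rC^r$-robustly periodically stable. Then so is $e^sA$ for small $s>0$, and \eqref{eq1.4} gives $\varLambda(A)+s=\varLambda(e^sA)\le0$. The converse follows from the upper semicontinuity of $\varLambda$.
\end{proof}

\section{Concluding remarks}\label{sec5}
For H\"older coefficients over a Lipschitz semiflow on $W\subset\R^D$ with dense periodic measures, robust periodic stability means the same thing in every topology from $\rC^0$ to $\rC^\infty$: it is equivalent to uniform exponential stability. The proof of Theorem~\ref{thm1.3} uses slightly less than Definition~\ref{def1.2}. It suffices that the perturbed periodic equations have no exponentially growing solution.

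Regularity enters only through Lemma~\ref{lem3.6}, where an accuracy of $e^{-2i}$ in the mean is obtained at a cost of $e^{\varGamma i}$ in norm. Our construction gives no such bound for analytic norms or for merely continuous coefficients. This is why the question of Section~\ref{sec1.5} is left open here. In discrete time we have also used the invertibility of the matrices, to control the short arcs spent in $U_N$.

\end{document}
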